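# WHEN PARTIAL LEAST SQUARES CAN DOMINATE LEAST SQUARES IN THE NORMAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

We determine when a data-dependent number of components can make partial least squares uniformly better than ordinary least squares in the normal linear model with a fixed design of rank $r$. With a whole number of components this is impossible, for every design and every positive definite quadratic loss. If successive fits may be interpolated and the error variance is known, it is possible, for in-sample prediction or for estimation, exactly when the smallest positive eigenvalue of $\mathbf X'\mathbf X$ has multiplicity at least $(r+3)/2$. When these two risks are averaged over the direction of the coefficient vector, the condition becomes $r\ge3$. We also find the isotropic normal priors under which a whole number of components can lower their average.

*AMS subject classifications.* Primary 62J07; secondary 62C15, 62C20.

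*Key words and phrases.* Conjugate gradients, minimax estimation, ordinary least squares, partial least squares, shrinkage, Stein effect.

## 1. Introduction.

Partial least squares is a standard method for regression with collinear explanatory variables; see Helland (1988) and Frank and Friedman (1993). Goutis (1996) and de Jong (1995) proved that its coefficient vector is never longer than the least squares one. The interest of this property lies in the hope of a smaller mean squared error. Goutis raised the question of the parameter values at which the hope is realized, and doubted that an analytical answer could be given.

For a shrinkage method, the best possible answer is "at all of them." This is the answer for the estimators of Stein (1956) and James and Stein (1961), and for certain adaptive ridge estimators [Strawderman (1978); Casella (1980)]. It is not the answer for the usual preliminary test estimators [Sclove, Morris and Radhakrishnan (1972)]. To our knowledge the question has not been decided for partial least squares. Some of its shrinkage factors exceed one [Butler and Denham (2000); Lingjærde and Christophersen (2000); Foschi (2025)], but these factors are random, so no conclusion about risk follows [Krämer (2007)]. The risk results of Cook and Forzani (2019), Castelli, Gannaz and Marteau (2024), Hucker and Reiß (2024) and Hucker, Reiß and Stark (2025) give rates, or bounds up to a constant factor. They do not decide the sign of a risk difference over the whole parameter space.

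In this paper we settle the question for normal errors and an arbitrary fixed design of rank $r$, allowing every way of choosing the number of components from the data. The number may be whole, or fractional if we interpolate between successive fits. Let $d$ be the multiplicity of the smallest positive eigenvalue of $\mathbf X'\mathbf X$. For known error variance, and for either in-sample prediction or estimation, the table shows when some choice dominates least squares.

| Number of components | Risk at every $\boldsymbol\beta$ | Risk at every $\lVert\boldsymbol\beta\rVert$, averaged over directions |
|---|---|---|
| Whole | Never | Never |
| Fractional | If and only if $2d\ge r+3$ | If and only if $r\ge3$ |

The upper left entry holds for every positive definite quadratic loss, and the impossibility statements also hold when the variance is unknown. For an orthonormal design, $2d\ge r+3$ is Stein's condition $r\ge3$. We also determine exactly how concentrated an isotropic normal prior must be for a whole number of components to help on average.

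Section 2 contains the model and an identity for the residuals. The theorems and their proofs are in Section 3, and Section 4 comments on their meaning and limits.

## 2. Setup and geometry.

We consider the linear model with independent $N(0,\sigma^2)$ errors and a fixed design of rank $r\ge1$, with $\boldsymbol\beta$ in the row space of the design. As in Goutis (1996), orthogonal transformations reduce it to canonical form. Thus $\mathbf X$ is an $r\times r$ positive diagonal matrix, $\mathbf S=\mathbf X^2$, and the vector of least squares fitted values is

$$\mathbf y\sim N_r(\boldsymbol\mu,\sigma^2\mathbf I),\qquad \boldsymbol\mu=\mathbf X\boldsymbol\beta .$$

Let $\lambda_1<\dots<\lambda_k$ be the distinct eigenvalues of $\mathbf S$, with eigenspaces $\mathcal V_j$ of dimensions $d_j$, so that $d=d_1$. Write $\mathbf y_{(j)}$ for the component of $\mathbf y$ in $\mathcal V_j$, and $w_j=\|\mathbf y_{(j)}\|^2$. We ignore the null set on which some $w_j$ vanishes.

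The fit $\hat{\mathbf y}_a$ with $a$ components is the projection of $\mathbf y$ onto the span of $\mathbf S\mathbf y,\dots,\mathbf S^a\mathbf y$ [Helland (1988)]. In particular, $\hat{\mathbf y}_0=\mathbf 0$ and $\hat{\mathbf y}_k=\mathbf y$. Following Hucker and Reiß (2024), we define $\hat{\mathbf y}_t$ for real $t\in[0,k]$ by linear interpolation. The coefficient estimate is $\mathbf X^{-1}\hat{\mathbf y}_t$. The residual is

$$\mathbf e_t=\mathbf y-\hat{\mathbf y}_t=R_t(\mathbf S)\mathbf y,$$

where $R_t$ is a polynomial, depending on $\mathbf y$, of degree at most $\lceil t\rceil$ and with $R_t(0)=1$.

A *rule* is any measurable choice of $t$. It may use the least squares residuals and auxiliary randomization, so cross-validation is included. The conditional law of $t$ given $\mathbf y$ does not depend on $\boldsymbol\beta$, and we denote expectation under it by $E_{\mathbf y}$. We write $\mathbf e$ for the chosen residual and $\mathcal E(\mathbf y)=E_{\mathbf y}\|\mathbf e\|^2$. A rule is *whole* if $t$ is always an integer. It is *trivial* if $\mathcal E=0$ almost everywhere, that is, if it reproduces least squares.

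The loss is $(\hat{\mathbf y}-\boldsymbol\mu)'\mathbf Q(\hat{\mathbf y}-\boldsymbol\mu)$, where $\mathbf Q$ is positive definite with smallest eigenvalue $q_0$. We call $\mathbf Q=\mathbf I$ *prediction loss* and $\mathbf Q=\mathbf S^{-1}$ *estimation loss*. Prediction at a future point with nonsingular second moment matrix $\boldsymbol\Sigma$ corresponds to $\mathbf Q=\mathbf X^{-1}\boldsymbol\Sigma\mathbf X^{-1}$. The risk of $\mathbf y-\mathbf e$ minus that of least squares is

$$D(\boldsymbol\mu)=E_{\boldsymbol\mu}\{\mathbf e'\mathbf Q\mathbf e-2\mathbf e'\mathbf Q(\mathbf y-\boldsymbol\mu)\}.\tag{1}$$

The fits are scale equivariant, so we take $\sigma=1$ in proofs unless we say otherwise. Let $\pi$ be a finite measure on the values of $\boldsymbol\mu$, and let $M$ be its convolution with the standard normal density. Fubini's theorem gives

$$\int D\,d\pi=\int E_{\mathbf y}\{M\,\mathbf e'\mathbf Q\mathbf e+2\,\mathbf e'\mathbf Q\nabla M\}\,d\mathbf y,\tag{2}$$

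provided that $\int E_{\boldsymbol\mu}\|\mathbf e\|^2d\pi<\infty$. This holds for any rule if $\pi$ is normal, since $\|\mathbf e\|\le\|\mathbf y\|$. It holds for every $\pi$ if $D\le0$, since $E_{\boldsymbol\mu}\|\mathbf e\|^2$ is then bounded. We will apply (2) along sequences of priors, in the manner of Blyth (1951) and Brown (1971). The letters $c$ and $C$ denote positive constants that depend on the design and the loss and may change from line to line.

Two ellipsoids through $\mathbf y$ describe the geometry. Goutis's theorem places every fit in the solid ellipsoid $\{\mathbf u:\mathbf u'\mathbf S^{-1}\mathbf u\le\mathbf y'\mathbf S^{-1}\mathbf y\}$. On the other hand,

$$\mathbf e_t'\mathbf S\mathbf y=(1-t)_+\,\mathbf y'\mathbf S\mathbf y.\tag{3}$$

So from the first component onward, the fits lie in the hyperplane tangent at $\mathbf y$ to the ellipsoid $\{\mathbf u:\mathbf u'\mathbf S\mathbf u=\mathbf y'\mathbf S\mathbf y\}$, and never move inside it. The following lemma treats all ellipsoids of this type at once.

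For a function $f$ and a nonempty set $J\subseteq\{1,\dots,k\}$, let $L_Jf$ be the value at zero of the polynomial of degree less than $|J|$ that interpolates $f$ at the points $\lambda_j$, $j\in J$. For the full set we write

$$Lf=\sum_j\ell_jf(\lambda_j),\qquad \ell_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.$$

**LEMMA 1.** *For each integer $a<k$ there are probabilities $p_J(\mathbf y)$ on the sets of size $a+1$ such that, for every $f$,*

$$\mathbf e_a'f(\mathbf S)\mathbf y=\|\mathbf e_a\|^2\sum_{|J|=a+1}p_J(\mathbf y)\,L_Jf.\tag{4}$$

**PROOF.** Let $P$ minimize $\sum_jw_j\{f(\lambda_j)-P(\lambda_j)\}^2$ among polynomials of degree at most $a$. Since $R_a$ is such a polynomial, the normal equations give $\mathbf e_a'f(\mathbf S)\mathbf y=\mathbf e_a'P(\mathbf S)\mathbf y$. The residual is orthogonal to $\mathbf S\mathbf y,\dots,\mathbf S^a\mathbf y$, so this equals $P(0)\mathbf e_a'\mathbf y=P(0)\|\mathbf e_a\|^2$.

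By Cramer's rule and the Cauchy–Binet formula, $P$ is the average of the interpolating polynomials on sets $J$ of size $a+1$, with weights

$$p_J\propto\prod_{j\in J}w_j\prod_{i,j\in J,\ i<j}(\lambda_i-\lambda_j)^2 .\qquad\square$$

The averaging formula for least squares goes back to Jacobi (1841). Related formulas for the shrinkage factors appear in Blazère, Gamboa and Loubes (2014) and Foschi (2025).

We record four consequences. Taking $f$ to be the indicator of $\lambda_j$ gives, for every integer $a$,

$$|R_a(\lambda_j)|\,w_j\le C\|\mathbf e_a\|^2 .\tag{5}$$

For $j=1$ all the $L_Jf$ are nonnegative, which recovers the known inequality $R_a(\lambda_1)\ge0$. Since $R_0=1$, interpolation gives

$$R_t(\lambda_1)\ge(1-t)_+ .\tag{6}$$

The last residual $\mathbf v=\mathbf e_{k-1}$ is nonzero, because $R_{k-1}$ cannot have $k$ roots. It satisfies

$$\mathbf v'f(\mathbf S)\mathbf y=\|\mathbf v\|^2Lf,\qquad \mathbf v_{(j)}=\frac{\ell_j\|\mathbf v\|^2}{w_j}\,\mathbf y_{(j)},\qquad \|\mathbf v\|^{-2}=\sum_j\frac{\ell_j^2}{w_j}.\tag{7}$$

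Finally, suppose that $f$ is completely monotone, that is, $(-1)^if^{(i)}\ge0$ on $(0,\infty)$ for all $i\ge0$. By Newton's formula, adding a point to $J$ changes $L_Jf$ by $\prod_{j\in J}(-\lambda_j)$ times a divided difference of order $|J|$. This product is nonnegative. Hence

$$L_Jf\le Lf\ \text{ for all }J,\qquad\text{and in particular}\qquad f(\lambda_1)\le Lf.\tag{8}$$

## 3. The main results.

We begin with the exact range of isotropic normal priors under which a whole rule can be of use.

**THEOREM 1.** *Let $\boldsymbol\beta\sim N(\mathbf 0,\sigma^2\mathbf I/\kappa)$ with $\kappa>0$, and put $G=\prod_{j=1}^k(1+\kappa/\lambda_j)$. Some whole rule has smaller average risk than least squares if and only if*

$$G>2\qquad\text{for prediction loss,}$$

$$\sum_{j=1}^k\frac1{\lambda_j}-\frac{1-G^{-1}}{\kappa}>\frac1{2\lambda_k}\qquad\text{for estimation loss.}$$

*If the reverse inequality holds strictly, every nontrivial whole rule has larger average risk than least squares.*

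**PROOF.** Write $\mathbf Q=q(\mathbf S)$ and $h(\lambda)=\kappa/(\lambda+\kappa)$. The posterior mean of $\mathbf y-\boldsymbol\mu$ is $h(\mathbf S)\mathbf y$, and $qh$ is completely monotone for both losses. By (4) and (8), the posterior excess loss of $a$ components is

$$\mathbf e_a'\mathbf Q\mathbf e_a-2\mathbf e_a'(qh)(\mathbf S)\mathbf y\ \ge\ \{q_0-2L(qh)\}\|\mathbf e_a\|^2 .\tag{9}$$

Thus no rule gains if $2L(qh)\le q_0$, and every nontrivial rule loses if the inequality is strict.

Suppose instead that $2L(qh)>q_0$, and choose $j$ with $q(\lambda_j)=q_0$. By (7), $\mathbf v'\mathbf Q\mathbf v/\|\mathbf v\|^2\to q_0$ as $w_j\to0$ with the other weights fixed. Again by (7), the left side of (9) with $a=k-1$ is then negative on a nonempty open set. Using $k-1$ components there and $k$ elsewhere lowers the average risk.

It remains to compute $L(qh)$. If $P$ interpolates $h$ at all $k$ eigenvalues, then

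$$1-\frac{(\lambda+\kappa)P(\lambda)}{\kappa}=\prod_j\frac{\lambda_j-\lambda}{\lambda_j+\kappa},$$

because both sides have degree at most $k$ and agree at $\lambda_1,\dots,\lambda_k$ and $-\kappa$. Hence $Lh=1-G^{-1}$. Dividing by $\kappa$ and letting $\kappa\to0$ gives $L(1/\lambda)=\sum_j\lambda_j^{-1}$. Since $h/\lambda=1/\lambda-h/\kappa$, both conditions follow. □

For a general loss, $\mathbf Q$ need not commute with $\mathbf S$. We then need a prior adapted to the coordinate hyperplanes.

**THEOREM 2.** *For every design and every positive definite $\mathbf Q$, a whole rule with $D(\boldsymbol\mu)\le0$ for all $\boldsymbol\mu$ is trivial.*

**PROOF.** We first construct a function $\psi$, close to a quadratic form, such that $\mathbf Q\nabla\psi$ is tangent to every coordinate hyperplane. Constructions in this spirit occur for reflected processes [Dupuis and Ishii (1991)].

Put $\|\mathbf y\|_*^2=\mathbf y'\mathbf Q^{-1}\mathbf y$. In this geometry the $i$th column $\mathbf n_i$ of $\mathbf Q$ is normal to $\{y_i=0\}$. For $I\subseteq\{1,\dots,r\}$, let $\mathbf P_I$ be the $*$-orthogonal projection onto $\{y_i=0,\ i\in I\}$, and let $\delta_I=\|\mathbf y-\mathbf P_I\mathbf y\|_*$. Since $\delta_I^2$ is comparable to $\sum_{i\in I}y_i^2$, there is a constant $C_0$ with $\delta_{I\cup\{i\}}^2\le C_0(\delta_I^2+y_i^2)$ for all $I$ and $i$. With $A=C_0+2$, define

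$$\psi_0(\mathbf y)=\max_I\{\|\mathbf P_I\mathbf y\|_*^2+A^{|I|}\}=\|\mathbf y\|_*^2+\max_I\{A^{|I|}-\delta_I^2\}.$$

If $|y_i|\le1$, every maximizing set contains $i$. Indeed, comparison with the empty set shows that a maximizer $I$ has $\delta_I^2\le A^{|I|}-1$. If $i\notin I$, then

$$A^{|I|+1}-\delta_{I\cup\{i\}}^2\ge(A-C_0)A^{|I|}>A^{|I|},$$

a contradiction. Since $\mathbf P_I\mathbf n_i=\mathbf 0$ for $i\in I$, the function $\psi_0$ is constant in the direction $\mathbf n_i$ within the slab $|y_i|\le1$.

Let $\psi$ be the convolution of $\psi_0$ with a smooth symmetric probability density supported in the ball of radius $1/2$. Then $\psi\ge1$, and $\psi-\|\mathbf y\|_*^2$ is bounded, as is each of its derivatives. Moreover, $(\mathbf Q\nabla\psi)_i=0$ when $y_i=0$. The second derivatives of $\psi$ are bounded, so $|(\mathbf Q\nabla\psi)_i|\le C|y_i|$.

For $T\ge1$, put $m(\mathbf y)=\psi(\mathbf y/T)^{-r}$. This function is comparable to $(1+\|\mathbf y\|/T)^{-2r}$, and its derivatives of order $n$ are bounded by $C_nT^{-n}m$. Also $|(\mathbf Q\nabla m)_i|\le CT^{-2}|y_i|m$. Therefore, by (5), every integer $a$ satisfies

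$$|\mathbf e_a'\mathbf Q\nabla m|\le CT^{-2}m\sum_j|R_a(\lambda_j)|w_j\le CT^{-2}m\|\mathbf e_a\|^2 .\tag{10}$$

We next find a prior whose marginal is very close to $m$. Let $\Delta$ be the Laplacian, let $H_\tau$ be convolution with $N(\mathbf 0,\tau\mathbf I)$, and put

$$\pi_\tau=\sum_{i=0}^{r-1}\frac{(-\tau\Delta/2)^i m}{i!}.$$

Since $|\pi_1-m|\le CT^{-2}m$, the function $\pi_1$ is the density of a finite positive measure for large $T$. Its marginal is $M=H_1\pi_1$. When $H_\tau\pi_\tau$ is differentiated in $\tau$, the sum telescopes, and we obtain

$$M-m=\int_0^1\frac{(-\tau)^{r-1}}{(r-1)!}\,H_\tau(\Delta/2)^rm\;d\tau .$$

We have $H_\tau m\le Cm$ uniformly in $\tau\le1$ and $T\ge1$. Hence

$$|M-m|+\|\nabla M-\nabla m\|\le CT^{-2r}m .$$

Together with (10), this gives for large $T$

$$M\,\mathbf e'\mathbf Q\mathbf e+2\mathbf e'\mathbf Q\nabla M\ \ge\ m\Big(\frac{q_0}2\|\mathbf e\|^2-CT^{-2r}\|\mathbf e\|\Big)\ \ge\ m\Big(\frac{q_0}4\|\mathbf e\|^2-CT^{-4r}\Big).$$

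If $D\le0$, then (2) yields $\int\mathcal Em\le CT^{-4r}\int m\le CT^{-3r}$. As $T\to\infty$, $m$ tends pointwise to a positive constant, so Fatou's lemma gives $\mathcal E=0$ almost everywhere. □

One might try to escape Theorem 2 by averaging several fits, or by moving $\mathbf y$ part of the way toward a fit with a James–Stein factor. Equation (3) rules this out if the fits have at least one component.

**PROPOSITION 1.** *Let $\mathbf Q=q(\mathbf S)$ with $q>0$. Let $\mathbf e$ be a linear combination of $\mathbf e_1,\dots,\mathbf e_k$ with arbitrary data-dependent coefficients. If $D\le0$ everywhere, then $\mathbf e=\mathbf 0$ almost surely.*

**PROOF.** Take $\varepsilon>0$ with $\varepsilon\mathbf Q^{-1}\mathbf S\le\mathbf I/2$. Under the centered normal prior for $\boldsymbol\mu$ with covariance $\varepsilon^{-1}\mathbf Q\mathbf S^{-1}-\mathbf I$, the marginal density is proportional to

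$$m_\varepsilon(\mathbf y)=\exp(-\varepsilon\,\mathbf y'\mathbf Q^{-1}\mathbf S\mathbf y/2).$$

By (3), $\mathbf e'\mathbf Q\nabla m_\varepsilon=-\varepsilon m_\varepsilon\,\mathbf e'\mathbf S\mathbf y=0$. Thus (2) gives $\int\mathcal Em_\varepsilon=0$. □

For these losses, any Stein effect must therefore come from the segment $0\le t<1$. The next theorem says exactly when this segment suffices.

**THEOREM 3.** *Let $\mathbf Q=q(\mathbf S)$ with $q>0$, which includes prediction and estimation loss.*

(i) *If $2d\le r+2$, every rule with $D\le0$ everywhere is trivial.*

(ii) *Let $2d\ge r+3$ and let $\sigma$ be known. Write $\mathbf y=(\mathbf x,\mathbf z)$ with $\mathbf x=\mathbf y_{(1)}$, and put $u=\eta/(1+\|\mathbf x\|^2/\sigma^2)$. For all sufficiently small $\eta>0$, the rule*

$$t=\begin{cases}1-u,&\text{if }\|\mathbf z\|\le u\|\mathbf x\|,\\ k,&\text{otherwise,}\end{cases}\tag{11}$$

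*has $D(\boldsymbol\mu)<0$ for every $\boldsymbol\mu$.*

**PROOF.** We use the notation $\mathbf y=(\mathbf x,\mathbf z)$ and $q_j=q(\lambda_j)$ in both parts.

*Part* (i). Suppose that $D\le0$. Multiply the prior of Proposition 1 by a nonnegative integrable function $f$ of $\boldsymbol\mu_{(1)}$. Up to a constant factor, the marginal becomes

$$M(\mathbf y)=m_\varepsilon(\mathbf y)W(\mathbf x),\qquad W(\mathbf x)=Ef(\theta\mathbf x+\sqrt\theta\,\boldsymbol\xi),$$

where $\boldsymbol\xi\sim N_d(\mathbf 0,\mathbf I)$ and $\theta=1-\varepsilon\lambda_1/q_1\in[1/2,1)$. We only use choices with $\mathbf x'\nabla W\ge0$. For these, (3) and (6) give

$$\mathbf e_t'\mathbf Q\nabla\log M\ \ge\ (1-t)_+\{q_1\mathbf x'\nabla\log W-\varepsilon\,\mathbf y'\mathbf S\mathbf y\}.\tag{12}$$

The right side vanishes for $t\ge1$. For $t<1$ it is at least $-\varepsilon\,\mathbf e_t'\mathbf S\mathbf y\ge-C\varepsilon\|\mathbf y\|\|\mathbf e_t\|$. Consequently,

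$$\mathbf e'\mathbf Q\mathbf e+2\mathbf e'\mathbf Q\nabla\log M\ge q_0\|\mathbf e\|^2/2$$

unless $t<1$ and $\|\mathbf e\|\le C\varepsilon\|\mathbf y\|$. In that exceptional case the shortfall is at most $C\varepsilon\|\mathbf y\|\|\mathbf e\|$.

For $t<1$ we have $\mathbf e=(\mathbf I-\alpha\mathbf S)\mathbf y$ for some scalar $\alpha$. Whatever its value, $|1-\alpha\lambda_j|\ge c$ for all but at most one $j$. The exceptional case thus forces $\mathbf y$ into the union $\Gamma$ of the cones

$$\Gamma_j=\{\mathbf y:\operatorname{dist}(\mathbf y,\mathcal V_j)\le C_1\varepsilon\|\mathbf y\|\},$$

for a fixed constant $C_1$. From (2) we conclude that

$$\int\mathcal EM\ \le\ C\int_\Gamma\varepsilon\|\mathbf y\|\,\min\{\sqrt{\mathcal E},\ \varepsilon\|\mathbf y\|\}\,M .\tag{13}$$

We may delete from $\Gamma$ any set on which the expression in braces in (12) is nonnegative. The solid angle of $\Gamma_j$ is at most $C\varepsilon^{r-d_j}$, so

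$$\int_{\Gamma_j}\varepsilon^2\|\mathbf y\|^2m_\varepsilon\le C\varepsilon^{r/2+1-d_j}.\tag{14}$$

*Case* 1: *all $d_j\le r/2+1$.* Take $W=1$. By (13) and (14), $\int\mathcal Em_\varepsilon$ stays bounded as $\varepsilon\downarrow0$. Since $m_\varepsilon\uparrow1$, we have $\sqrt{\mathcal E}\in L^2$. The functions $\varepsilon\|\mathbf y\|m_\varepsilon1_\Gamma$ are bounded in $L^2$ by (14) and tend to zero uniformly, so they tend to zero weakly in $L^2$. The right side of (13) therefore tends to zero, and $\int\mathcal E=0$.

*Case* 2: *some $d_j>r/2+1$.* By hypothesis $j\ne1$, and so $d<r/2$. We apply (13) twice. The first application shows that $\mathcal E$ decays rapidly around $\mathcal V_1$, and the second that it vanishes.

For large $\rho$, let $f$ be the indicator of $\|\boldsymbol\mu_{(1)}\|>\rho/4$, and let $\varepsilon=\exp\{-\rho^2/(256r)\}$. Then $W$ is a noncentral chi-squared tail probability, so it increases with $\|\mathbf x\|$. It is at least $1/2$ for $\|\mathbf x\|\ge\rho$. For $\|\mathbf x\|\le\rho/8$ it is at most $P(\|\boldsymbol\xi\|>\rho/8)\le C\varepsilon^r$.

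By (14), the cone $\Gamma_1$ contributes at most $C\varepsilon$ to (13). So does the part of any other cone on which $\|\mathbf x\|\le\rho/8$. On the remaining part of such a cone, $\|\mathbf x\|\le C_1\varepsilon\|\mathbf y\|$ forces $\|\mathbf y\|\ge1/\varepsilon$, and the Gaussian tail of $m_\varepsilon$ again gives at most $C\varepsilon$. Since $m_\varepsilon\ge1/2$ for $\|\mathbf y\|\le4\rho$, we obtain

$$\int_{\|\mathbf x\|\ge\rho,\ \|\mathbf y\|\le4\rho}\mathcal E\ \le\ C\exp\{-\rho^2/(256r)\}.$$

Applying the Cauchy–Schwarz inequality on dyadic shells $\rho\le\|\mathbf x\|\le2\rho$, we deduce that

$$K=\int_{\|\mathbf y\|\le2\|\mathbf x\|}\|\mathbf y\|\sqrt{\mathcal E}\,\exp(\|\mathbf x\|^{3/2})\,d\mathbf y<\infty .\tag{15}$$

Now let $T$ be large, $\varepsilon=T^{-2}$ and $f=\sum_{i\le d}\cosh(T\mu_i/\theta)$. Up to a constant factor, $W=\sum_{i\le d}\cosh(Tx_i)$. Keeping the largest coordinate of $\mathbf x$ shows that

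$$\mathbf x'\nabla\log W\ge d^{-1}T\|\mathbf x\|_\infty\tanh(T\|\mathbf x\|_\infty)\ge c\min\{T^2\|\mathbf x\|^2,\ T\|\mathbf x\|\}.$$

On $\Gamma_1$ we have $\|\mathbf y\|\le2\|\mathbf x\|$, and hence $\varepsilon\,\mathbf y'\mathbf S\mathbf y\le CT^{-2}\|\mathbf x\|^2$. The part of $\Gamma_1$ with $\|\mathbf x\|\le T^2$ may therefore be deleted from (13). On the rest of $\Gamma_1$ we have $M\le d\exp(\|\mathbf x\|^{3/2})$, so its contribution is at most $CK$.

On the other cones, $\|\mathbf x\|\le C_1T^{-2}\|\mathbf y\|$, and so

$$M\le d\exp(C_1\|\mathbf y\|/T-c\|\mathbf y\|^2/T^2).$$

They contribute at most $CT^r$. Thus $\int\mathcal EM\le C(K+T^r)$.

If the rule were nontrivial, $\mathcal E$ would have positive integral over a bounded set on which $|x_1|\ge\delta$, for some $\delta>0$. Then $\int\mathcal EM$ would grow at least like $\exp(\delta T)$. This contradiction proves (i).

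*Part* (ii). Put $s=r-d$, so that $d-s\ge3$. Let $\rho=\|\mathbf x\|$, and let $\mathcal T$ be the tube $\{\|\mathbf z\|\le u\rho\}$. The constants below do not depend on $\eta\le1$ or on $\boldsymbol\mu$.

Outside $\mathcal T$ we have $\mathbf e=\mathbf 0$. On $\mathcal T$ we have $\mathbf e_{(j)}=b_j\mathbf y_{(j)}$, where

$$b_j=1-(1-u)(1-\zeta)\frac{\lambda_j}{\lambda_1},\qquad \zeta=1-\lambda_1\frac{\mathbf y'\mathbf S\mathbf y}{\mathbf y'\mathbf S^2\mathbf y}=\frac{\sum_{j\ge2}\lambda_j(\lambda_j-\lambda_1)w_j}{\sum_j\lambda_j^2w_j}.$$

There $0\le\zeta\le Cu^2$. Thus $b_1=u+(1-u)\zeta$, while $b_j=1-\lambda_j/\lambda_1+O(\eta)$ for $j\ge2$.

Consider the vector field $\mathbf F=(\mathbf x,\gamma\mathbf z)$, where $\gamma=(1-\rho^2)/(1+\rho^2)$, and let $\partial$ denote differentiation along it. We have

$$\partial\|\mathbf z\|=\gamma\|\mathbf z\|,\qquad\partial(u\rho)=\gamma u\rho,\qquad\partial u=(\gamma-1)u,\qquad\operatorname{div}\mathbf F=d+s\gamma .$$

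The first two equations show that $\mathbf F$ is tangent to the boundary of $\mathcal T$. Also $|\partial w_j|\le2w_j$, so $|\partial\zeta|\le4\zeta$. Since $\gamma\ge-1$, on $\mathcal T$ we have

$$\operatorname{div}(b_1\mathbf F)=u(d+s\gamma+\gamma-1)+O(u^2)\ge(d-s-2)u-Cu^2\ge u-C\eta u.\tag{16}$$

We integrate by parts as in Stein (1981), first removing a small ball about the origin and then letting it shrink. Tangency removes the boundary term, leaving

$$E\{1_{\mathcal T}\,b_1\mathbf F'(\mathbf y-\boldsymbol\mu)\}=E\{1_{\mathcal T}\operatorname{div}(b_1\mathbf F)\}.\tag{17}$$

On $\mathcal T$ we can write $\mathbf Q\mathbf e=q_1b_1\mathbf F-(\mathbf 0,\mathbf B\mathbf z)$, where $\mathbf B$ is diagonal with entries $q_1b_1\gamma-q_jb_j$, $j\ge2$. For small $\eta$ these entries lie in $[0,C]$. This is where we use that $\lambda_1$ is the smallest eigenvalue.

Neither $\mathbf B$ nor $\mathcal T$ changes when the sign of a coordinate $z_i$ is reversed. If $\nu_i$ is the mean of $z_i$, pairing $z_i$ with $-z_i$ gives $E\{1_{\mathcal T}B_{ii}\nu_iz_i\}\ge0$. Hence

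$$E\Big\{1_{\mathcal T}\sum_iB_{ii}z_i(z_i-\nu_i)\Big\}\le C\,E\{1_{\mathcal T}\|\mathbf z\|^2\}.\tag{18}$$

On $\mathcal T$, both $\|\mathbf z\|^2$ and $\mathbf e'\mathbf Q\mathbf e$ are at most $Cu^2\rho^2\le C\eta u$. Substituting (16)–(18) into (1), we find

$$D(\boldsymbol\mu)\le-(2q_1-C\eta)\,E_{\boldsymbol\mu}\{1_{\mathcal T}\,u\}.$$

For small $\eta$ this is negative at every $\boldsymbol\mu$. □

Our last result concerns the situation in which no direction of $\boldsymbol\beta$ is favored. Let $\bar D(b)$ be the average of $D(\mathbf X\boldsymbol\beta)$ over the uniform distribution on $\|\boldsymbol\beta\|=b$.

**THEOREM 4.** *Consider prediction or estimation loss.*

(i) *A rule with $\bar D(b)\le0$ for all $b\ge0$ is trivial if it is whole or if $r\le2$.*

(ii) *If $r\ge3$ and $\sigma$ is known, then for every design there is a rule with $\bar D(b)<0$ for all $b\ge0$.*

**PROOF.** *Part* (i). Isotropic normal priors are mixtures of uniform distributions on spheres, so the average excess risk is nonpositive under each of them. For whole rules the claim follows from (9), since $L(qh)\to0$ as $\kappa\to0$.

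If $r\le2$, apply (2) with the corresponding marginal $M=\exp\{-\mathbf y'h(\mathbf S)\mathbf y/2\}$. For $\kappa\le1$,

$$\int\mathcal EM\le C\int\kappa\|\mathbf y\|\sqrt{\mathcal E}\,M,\qquad \int\kappa^2\|\mathbf y\|^2M\le C\kappa^{1-r/2}\le C.$$

By the Cauchy–Schwarz inequality, $\int\mathcal EM$ is bounded. The weak convergence argument of Case 1 above then gives $\int\mathcal E=0$.

*Part* (ii). By scale equivariance it suffices to construct a rule for one value of $\sigma$, which we will take to be small.

Put $N(\mathbf y)=\|\mathbf X^{-1}\mathbf y\|$. By (7), $\mathbf v$ is smooth, nonzero and homogeneous of degree one on the set $\mathcal U$ where all $w_j>0$. Since $q(\lambda)/\lambda$ is completely monotone, (7) and (8) give

$$\mathbf v'\mathbf Q\nabla N=\|\mathbf v\|^2L(q/\lambda)/N>0\qquad\text{on }\mathcal U.\tag{19}$$

Fix $\mathbf y_0\in\mathcal U$ with $N(\mathbf y_0)=1$. Let $\omega(\mathbf y)=1-A\|\mathbf y/N(\mathbf y)-\mathbf y_0\|^2$, with $A$ so large that $\{\omega\ge0\}\subset\mathcal U$. Define

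$$g=\omega-1/N,\qquad\chi=N^{-2}g_+^3,\qquad\mathbf V=\chi\,\mathbf Q\mathbf v,$$

where $\chi$ and $\mathbf V$ are zero outside $\{g>0\}$. Then $0\le\chi\le1$, and $\chi$ vanishes where $N\le1$. The field $\mathbf V$ is twice continuously differentiable, and its derivatives of order $n\le2$ are bounded by $C(1+\|\mathbf y\|)^{-1-n}$.

We use the rule $t=k-\eta\chi(\mathbf y)$ with $0<\eta\le1$, for which $\mathbf e=\eta\chi\mathbf v$. Let $\bar E_b$ denote joint expectation when $\boldsymbol\beta$ is uniform on the sphere of radius $b$, and put

$$\Psi(b)=\bar E_b\operatorname{div}\mathbf V(\mathbf y)=\sigma^{-2}\bar E_b\{\mathbf V'(\mathbf y-\boldsymbol\mu)\}.$$

For $\sigma\le1$, (1) gives $\bar D(b)\le-2\eta\sigma^2\Psi(b)+C\eta^2(1+b)^{-2}$. Since $\Psi$ is continuous, it suffices to find $\sigma$ for which $\Psi>0$ everywhere and $\Psi(b)\ge cb^{-2}$ for large $b$. A small $\eta$ then completes the proof. We treat three ranges of $b$.

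*Radii near one.* On $\mathcal U$,

$$\operatorname{div}\mathbf V=g_+^2\{3N^{-2}\mathbf v'\mathbf Q\nabla g+g\operatorname{div}(N^{-2}\mathbf Q\mathbf v)\}.$$

At $\mathbf y_0$ we have $g=0$ and $\nabla g=\nabla N$, so the expression in braces is positive there by (19). The sets $\{g\ge0,\ N\le1+2\delta_1\}$ shrink to $\mathbf y_0$ as $\delta_1\to0$. Hence, for some $\delta_1>0$, the divergence is nonnegative on $\{N\le1+2\delta_1\}$ and positive on the part of this set where $g>0$.

Let $|b-1|\le\delta<\min(\delta_1,1)$. The divergence can be negative only if $\|\mathbf y-\boldsymbol\mu\|\ge\sqrt{\lambda_1}\,\delta_1$. Its negative part therefore has expectation at most $C\exp\{-\lambda_1\delta_1^2/(4\sigma^2)\}$.

For the positive part, restrict $\mathbf y$ to a fixed closed ball within distance $\delta$ of $\mathbf y_0$ on which the divergence is positive. Restrict $\boldsymbol\mu$ to distance at most $\delta$ from $b\mathbf y_0$. This gives a contribution of at least $c_\delta\exp\{-\delta^2(2+\|\mathbf y_0\|)^2/(2\sigma^2)\}$, with $c_\delta>0$. Fix $\delta$ so that $2\delta^2(2+\|\mathbf y_0\|)^2<\lambda_1\delta_1^2$. Then $\Psi>0$ on $[1-\delta,1+\delta]$ for all small $\sigma$. From now on constants may depend on $\delta$.

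*Large radii.* By homogeneity and (19), the mean of $\mathbf V'\nabla N$ at $\boldsymbol\mu=\mathbf X\boldsymbol\beta$ over $\|\boldsymbol\beta\|=b$ has the form $\Phi(b)/b$, where $\Phi$ is nondecreasing and is positive for $b>1$. Apply the divergence theorem in the coordinates $\boldsymbol\beta$. The corresponding mean of $\operatorname{div}\mathbf V(\boldsymbol\mu)$ is

$$b^{1-r}\frac{d}{db}\{b^{r-2}\Phi(b)\}\ge(r-2)\,\Phi(1+\delta)\,b^{-2},\qquad b\ge1+\delta .$$

By the derivative bounds, replacing $\boldsymbol\mu$ by $\mathbf y$ changes this mean by at most $C\sigma b^{-3}$. Since $r\ge3$, we get $\Psi(b)\ge cb^{-2}$ for all $b\ge1+\delta$ when $\sigma$ is small.

*Small radii.* Let $b\le1-\delta$ and $\chi(\mathbf y)>0$. The Euclidean projection $\boldsymbol\mu^*$ of $\mathbf y$ onto $\{N\le b\}$ is a ridge fit. That is, $\mathbf y-\boldsymbol\mu^*=h(\mathbf S)\mathbf y$ with $h(\lambda)=\kappa/(\lambda+\kappa)$ for some $\kappa>0$, or with $h=1$ if $b=0$. We have $h(\lambda_1)\ge\delta$, because

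$$h(\lambda_1)N(\mathbf y)\ge N(\mathbf y-\boldsymbol\mu^*)\ge N(\mathbf y)-b\ge\delta N(\mathbf y).$$

By (7) and (8),

$$\mathbf v'\mathbf Q(\mathbf y-\boldsymbol\mu^*)=\|\mathbf v\|^2L(qh)\ge\delta\,q(\lambda_1)\|\mathbf v\|^2\ge c\|\mathbf y\|^2 .$$

So there is a fixed $\varepsilon>0$ such that $\mathbf v'\mathbf Q(\mathbf y-\boldsymbol\mu)\ge c\|\mathbf y\|^2/2$ whenever $\|\boldsymbol\mu-\boldsymbol\mu^*\|\le\varepsilon\|\mathbf y\|$.

Call the other points $\boldsymbol\mu$ of the ellipsoid $\{N=b\}$ remote. They exist only if $\|\mathbf y\|\le C/\varepsilon$, and $|\mathbf v'\mathbf Q(\mathbf y-\boldsymbol\mu)|$ is then bounded. By convexity, remote points satisfy

$$\|\mathbf y-\boldsymbol\mu\|^2-\|\mathbf y-\boldsymbol\mu^*\|^2\ge\|\boldsymbol\mu-\boldsymbol\mu^*\|^2\ge\varepsilon^2\lambda_1 .$$

For these bounded $\mathbf y$, the left side is at most $\varepsilon^2\lambda_1/2$ on a neighborhood of $\boldsymbol\mu^*$ whose prior probability is bounded below, uniformly in $b$ and $\mathbf y$. The posterior probability of the remote points is therefore at most $C\exp\{-\varepsilon^2\lambda_1/(4\sigma^2)\}$. For small $\sigma$, the posterior mean of $\mathbf V'(\mathbf y-\boldsymbol\mu)$ is thus positive wherever $\chi>0$. Hence $\Psi>0$ on $[0,1-\delta]$ as well. □

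## 4. Discussion.

Least squares has constant risk and is minimax, so Theorem 2 says that it is the only minimax whole rule. Cross-validation, information criteria and stopping rules must all do worse at some parameter value, unless they return least squares with probability one. The reason is (5). After a whole number of steps, the inward displacement measured against any ellipsoid with the axes of the design is only of order $\|\mathbf e\|^2$. Under a diffuse prior it cannot pay for the lack of fit.

This does not contradict the success of the method with collinear data. In Theorem 1 the critical prior variance for prediction lies between $\sigma^2\sum_j\lambda_j^{-1}$ and $\sigma^2\sum_j\lambda_j^{-1}/\log2$. Small eigenvalues therefore make the favorable range wide.

The condition in Theorem 3 has a geometric reading. At distance $\rho$ from the origin, Stein shrinkage moves the data inward by an amount of order $1/\rho$. The first segment of the path offers so small a move only within distance of order $1/\rho$ of an eigenspace. The tube about $\mathcal V_1$ has cross-section of order $\rho^{-(r-d)}$, so its volume grows like that of a space of dimension $d-(r-d)$. This dimension must be at least three.

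For an orthonormal design, (11) is an estimator of the form used by Stein (1956). For standardized variables with a common positive correlation, domination is possible exactly when $r\ge5$. With a common negative correlation, or with simple eigenvalues, it is never possible. In particular, an arbitrarily small perturbation of an orthonormal design can destroy the effect.

Theorem 4 shows what the decrease in length does provide. For prediction loss, (19) says that the last step of the algorithm has positive inner product with the least squares coefficient vector, which also follows from Goutis's theorem. This inequality supplies the gain at large radii once the direction of $\boldsymbol\beta$ is averaged out.

The rules in Theorems 3 and 4 establish existence. Their gains can be very small, and we do not propose them for practical use. All our statements are conditional on the design and assume normal errors. We have not determined when a fractional rule can dominate under a loss matrix that is not a function of $\mathbf S$.

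## REFERENCES

BLAZÈRE, M., GAMBOA, F. and LOUBES, J.-M. (2014). PLS: a new statistical insight through the prism of orthogonal polynomials. arXiv:1405.5900.

BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

BUTLER, N. A. and DENHAM, M. C. (2000). The peculiar shrinkage properties of partial least squares regression. *J. Roy. Statist. Soc. Ser. B* **62** 585–593.

CASELLA, G. (1980). Minimax ridge regression estimation. *Ann. Statist.* **8** 1036–1056.

CASTELLI, L., GANNAZ, I. and MARTEAU, C. (2024). Regularization and prediction results for PLS regression. arXiv:2410.10237.

COOK, R. D. and FORZANI, L. (2019). Partial least squares prediction in high-dimensional regression. *Ann. Statist.* **47** 884–908.

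DE JONG, S. (1995). PLS shrinks. *Journal of Chemometrics* **9** 323–326.

DUPUIS, P. and ISHII, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.* **35** 31–62.

FOSCHI, P. (2025). The geometry of PLS shrinkages. arXiv:2510.14430.

FRANK, I. E. and FRIEDMAN, J. H. (1993). A statistical view of some chemometrics regression tools (with discussion). *Technometrics* **35** 109–147.

GOUTIS, C. (1996). Partial least squares algorithm yields shrinkage estimators. *Ann. Statist.* **24** 816–824.

HELLAND, I. S. (1988). On the structure of partial least squares regression. *Comm. Statist. Simulation Comput.* **17** 581–607.

HUCKER, L. and REISS, M. (2024). Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.

HUCKER, L., REISS, M. and STARK, T. (2025). Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.

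JACOBI, C. G. J. (1841). De formatione et proprietatibus determinantium. *J. Reine Angew. Math.* **22** 285–318.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

KRÄMER, N. (2007). An overview on the shrinkage properties of partial least squares regression. *Comput. Statist.* **22** 249–273.

LINGJÆRDE, O. C. and CHRISTOPHERSEN, N. (2000). Shrinkage structure of partial least squares. *Scand. J. Statist.* **27** 459–473.

SCLOVE, S. L., MORRIS, C. and RADHAKRISHNAN, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* **43** 1481–1490.

STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

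STRAWDERMAN, W. E. (1978). Minimax adaptive generalized ridge regression estimators. *J. Amer. Statist. Assoc.* **73** 623–627.
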